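# What the Maller–Zhou Statistic Measures: Finite Sample Bounds and Monotonicity in Follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistic $Q_n$ is used both to test for sufficient follow-up in censored survival data and to measure the amount of follow-up. We ask what it measures, and whether it grows when follow-up grows. Under uniform censoring the relevant parameter is $\theta$, the proportion of susceptibles times the mean relative overshoot of their lifetimes beyond the end of follow-up. If those lifetimes have increasing failure rate, then $P(nQ_n\ge k)\le(3/4)^k+1/(2\sqrt{n\theta})$ in every sample size. This comes from an asymptotically sharp bound, which also covers a range of heavier tails and other censoring distributions, and turns $Q_n$ into a confidence bound for $\theta$. For a registry with constant Poisson accrual we show that the count $nQ_n$, measured from the closing date, is stochastically nondecreasing in follow-up at every accrual rate if and only if $f^{-1/2}$ is convex, where $f$ is the smooth susceptible density. The same criterion holds for the unmodified count when the population odds of failure are concave. Without concavity, monotonicity can fail even for exponential lifetimes.

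**Keywords** Sufficient follow-up; cure model; increasing failure rate; stochastic order.

## 1 Introduction

A level stretch at the right hand end of a Kaplan–Meier estimator (KME) suggests the presence of cured individuals, provided the sample has been followed for long enough. The statistic $Q_n$ of Maller and Zhou (1994, 1996) assesses this proviso. It reflects the level stretch about its left endpoint and counts the failures in the reflected interval.

Maller, Resnick and Shemehsavar (2021), hereafter MRS, found the exact distribution of $Q_n$ in terms of the unknown survival and censoring distributions. They also showed that $P(nQ_n\ge k)\to(3/4)^k$ when follow-up is insufficient and the censoring tail is linear at its endpoint. The published version (Maller et al., 2024) allows other powers in that tail.

MRS stress that $Q_n$ also serves as a *measure* of follow-up, as in the pan-cancer study of Liu et al. (2018). Their limit theorem does not explain this use, since the limit is the same whether follow-up covers half of the susceptible distribution or 99.9% of it. Further, Klebanov and Yakovlev (2007) objected that $Q_n$ can fall when a study is prolonged. MRS accept this for individual samples, but one would hope that a measure of follow-up at least increases in distribution. This leaves two questions. What population quantity does $Q_n$ measure? And when does more follow-up make it stochastically larger?

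Later work has mostly proposed other procedures. Xie et al. (2023) use extreme value extrapolation, and report simulations in which the level of the $Q_n$ test rises well above its nominal value as follow-up lengthens. Yuen and Musta (2024) give an asymptotic test that the susceptible mass beyond the end of follow-up is small, assuming a monotone density and a known time after which the mass is negligible. Selukar and Othus (2023) and Silva-Resende et al. (2026) quantify follow-up in parametric models. We know of no earlier bound for $Q_n$ in terms of the amount of follow-up that is uniform over a nonparametric class, and no earlier result on its stochastic monotonicity.

Sections 3–5 answer the first question under tail conditions on the two distributions. Section 6 treats the second for a registry with constant accrual. Proofs are in the Supplement.

Two of our tools are classical: comparison of an ageing distribution with an exponential, and comparison of samples by quantile transformation. See Barlow and Proschan (1975), and Lando et al. (2021) for the use of the latter in proving stochastic monotonicity. Exponential extrapolation from equally spaced points of the KME also underlies the cure rate estimator of Escobar-Bach et al. (2022).

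## 2 Statistics and Parameters for Follow-up

### 2.1 Notation and distributional setup

We use the iid censoring model of MRS. Lifetimes $T_i^*$ have cdf $F^*=pF$, where $0<p\le1$ and $F$, the distribution of susceptibles, is proper and continuous on $[0,\infty)$ with $F(0)=0$. Its right extreme is $\tau_F\le\infty$. Censoring times $U_i$, independent of the lifetimes, have cdf $G$ with right extreme $\tau=\tau_G\in(0,\infty)$. We observe $T_i=T_i^*\wedge U_i$ and $\mathbf 1(T_i^*\le U_i)$ for $1\le i\le n$. Bars denote tails, and $f$ and $f^*=pf$ denote densities.

Let $M(n)$ be the largest observation, $M_u(n)$ the largest uncensored observation, and $N_u(n)$ the number of uncensored observations. Then
$$nQ_n=\#\{\text{uncensored observations in }[2M_u(n)-M(n),\,M_u(n))\},$$
with $Q_n=0$ if $N_u(n)=0$.

### 2.2 The overshoot and two shape conditions

Fix $\gamma\ge0$ and $\xi\ge0$ with $\gamma\xi<1$. We use the following conditions.

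**(G)** $A(z):=\overline G(\tau-z)$ is such that $A(z)/z^\gamma$ is nonincreasing in $z>0$.

**(F)** $\Lambda:=(\overline F^{\,-\xi}-1)/\xi$, read as $-\log\overline F$ when $\xi=0$, is convex on $[0,\tau_F)$.

Uniform censoring satisfies (G) with $\gamma=1$, and censoring of everyone at $\tau$ satisfies it with $\gamma=0$. More generally, (G) holds if $G$ has a density on $[0,\tau]$ whose supremum is at most $\gamma$ times its infimum. It implies that $A$ is continuous on $(0,\infty)$ and $A(\tau)=1$.

With $\xi=0$, (F) says that $F$ has increasing failure rate (IFR). Positive $\xi$ admits tails as heavy as $t^{-1/\xi}$. We call $\gamma=1$, $\xi=0$ the *standard case*.

For $X\sim F$ define the *overshoot*
$$\theta:=p\,E\big[(X/\tau-1)_+^{\gamma}\big],\tag{2.1}$$
where $x_+^0=\mathbf 1(x>0)$. It vanishes exactly when $\tau_F\le\tau_G$, which is Maller and Zhou's definition of sufficient follow-up. For $\gamma=0$ it equals $p-F^*(\tau)$.

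For $\gamma=1$, picture patients arriving at rate $n/\tau$ both before and after a registry opens. Then $n\theta$ is the expected number of susceptibles who arrived before the opening and have still not failed at the closing date $\tau$.

Some condition like (F) is unavoidable. Without one, $\theta$ can be changed by moving mass beyond $\tau$, with no effect on the data.

## 3 Understanding the Reflection in $Q_n$

Let $Z_1<Z_2<\cdots$ be the distances from $\tau$ of the uncensored observations, and let $Y=\tau-M(n)$. For $k\ge1$, almost surely,
$$\{nQ_n\ge k\}=\{N_u(n)>k,\ Z_{k+1}+Y\le2Z_1\}.\tag{3.1}$$
The probability that an observation is uncensored and within $z$ of $\tau$ is
$$\mu(z):=\int_{\tau-z}^{\tau}\overline G(u)\,dF^*(u).$$
So $Q_n$ tends to be large when $\mu(2z)$ is much larger than $\mu(z)$. Under (F) and (G) this requires a high hazard at $\tau-z$, and a high hazard there leaves little overshoot.

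To make this quantitative, put $w(y)=(1-\xi y)^{-1/\xi}$ for $y<1/\xi$. When $\xi=0$, take $w(y)=e^y$ and $1/\xi=\infty$. The constant $c=\int_0^\infty y^\gamma w'(-y)\,dy$ is finite because $\gamma\xi<1$. For $0<x<1/\xi$ define
$$\kappa(x)=\frac1c\int_0^xy^\gamma w'(y)\,dy,\qquad \rho(x)=\frac{\kappa(2x)}{\kappa(x)},\qquad \psi(x)=\frac{x^\gamma w(x)}{c\,\kappa(x)},$$
with $\kappa=\infty$ on $[1/\xi,\infty)$. Finally let
$$K(v)=\kappa\big(2\kappa^{-1}(v)\big),\qquad v>0.$$
In the standard case $\kappa(x)=1+(x-1)e^x$.

**Lemma 3.1.** **Part (i):** *On $(0,1/(2\xi))$, $\rho$ increases continuously and strictly from $2^{\gamma+1}$ to $\infty$. The function $\psi$ is nonincreasing on $(0,1/\xi)$.*

**Part (ii):** *Assume (F) and (G). Let $0<t<\tau\wedge\tau_F$ be a point where the right derivative $h$ of $-\log\overline F$ is positive. Put $z=\tau-t$ and $x(t)=hz/(1+\xi hz)$. Then, with $x=x(t)$,*
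$$\mu(2z)\le\rho(x)\mu(z),\qquad \theta\kappa(x)\le\mu(z),\qquad p\overline F(t)\overline G(t)\le\psi(x)\mu(z).\tag{3.2}$$
*Consequently, if $\theta>0$,*
$$\mu(2z)\le\theta K\big(\mu(z)/\theta\big).\tag{3.3}$$

The unknown hazard has dropped out of (3.3). The effect of the reflection is bounded in terms of the single parameter $\theta$.

## 4 Finite Sample Bounds for $Q_n$

Let $V_1<\dots<V_n$ be uniform order statistics and put $q=1-2^{-\gamma-1}$. For $1\le k<n$ and $\theta>0$ define
$$L_{n,k}(\theta):=P\big(V_{k+1}\le\theta K(V_1/\theta)\big),\tag{4.1}$$
and let $L_{n,k}(0)=1$. Conditioning on $V_1$ expresses (4.1) as a single integral of binomial probabilities. Recall that $V_1/V_{k+1}$ is independent of $V_{k+1}$, with
$$P(V_{k+1}/V_1\le D)=(1-1/D)^k,\qquad D\ge1.\tag{4.2}$$
Since $\theta K(v/\theta)=v\rho(\kappa^{-1}(v/\theta))$, Lemma 3.1(i) shows that $L_{n,k}(\theta)$ decreases continuously and strictly from $1$ to $q^k$ as $\theta$ goes from $0$ to $\infty$.

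**Theorem 4.1.** *Assume (F) and (G). For all $0<p\le1$ and $1\le k<n$,*
$$P(nQ_n\ge k)\le L_{n,k}(\theta).\tag{4.3}$$
*In the standard case, for $\theta>0$,*
$$L_{n,k}(\theta)\le\Big(\frac34\Big)^k+\frac1{2\sqrt{n\theta}}.\tag{4.4}$$

**Corollary 4.1.** *Assume (F) and (G) and let $0<\alpha<1$. On observing $nQ_n=k$, put $\widehat\theta=L_{n,k}^{-1}(\alpha)$ if $q^k<\alpha$, and $\widehat\theta=\infty$ otherwise. Then $P(\theta\le\widehat\theta)\ge1-\alpha$ for every $n$.*

For $\gamma=1$, $q^k$ is the asymptotic p-value used by MRS. So their test rejects exactly when this finite sample confidence bound is finite. That gives rejection a meaning even when $\tau_F=\infty$, in which case their null hypothesis $\tau_G<\tau_F$ is always true.

A large $Q_n$ also says something about the cure rate. The final value of the KME estimates $F^*(M_u(n))$, which falls short of $p$ by the susceptible mass beyond the last observed failure.

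**Theorem 4.2.** *Assume (F) and (G). For fixed $1\le k<n$, $a>0$ and $0<x<1/(2\xi)$,*
$$P\left(nQ_n\ge k,\ \ p-F^*(M_u(n))>\frac{a\,\psi(x)}{n\overline G(M_u(n))}\right)\le\Big(1-\frac1{\rho(x)}\Big)^k+e^{-a}.\tag{4.5}$$

In the standard case $\rho(1)=1+e^2$ and $\psi(1)=e$. Taking $x=1$, $k=30$ and $a=10/e$ makes the right side less than $0.048$. Hence the rule
$$\text{if }nQ_n\ge30,\text{ assert that }\ p-F^*(M_u(n))\le\frac{10}{n\overline G(M_u(n))}$$
makes a false assertion with probability below 5%, whatever $n$, $p$ and the IFR distribution $F$. Here $n\overline G(t)$ is the expected number of individuals with potential follow-up longer than $t$.

## 5 Asymptotic Distribution of $Q_n$ as Follow-up Grows

An upper bound alone does not show that $\theta$ is the right parameter. We now show that $n\theta$ determines the limiting distribution when follow-up grows with the sample size. Let $S_1<S_2<\cdots$ be the points of a unit rate Poisson process, and set
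$$L_k(\vartheta)=P\big(S_{k+1}\le\vartheta K(S_1/\vartheta)\big),\qquad L_k(0)=1,\qquad L_k(\infty)=q^k.$$

**Theorem 5.1.** *Let $p<1$ and $\tau_F=\infty$. Suppose that, for large $t$, $F$ has a positive density and $m=\overline F/f$ is differentiable, with $m'(t)\to\xi\ge0$ and $\gamma\xi<1$. In the sample of size $n$ let $\overline G(t)=(1-t/\tau_n)^\gamma$ for $0\le t<\tau_n$, where $\tau_n\to\infty$, and let $\theta_n$ be the overshoot. If $n\theta_n\to\vartheta\in[0,\infty]$, then*
$$\lim_{n\to\infty}P(nQ_n\ge k)=L_k(\vartheta),\qquad k=1,2,\dots\tag{5.1}$$

**Remarks.** (i) The assumption on $m$ is the von Mises condition (de Haan and Ferreira, 2006). It holds with $\xi=0$ for all gamma, Weibull and lognormal distributions. Condition (F) is not needed here.

(ii) For $0<\vartheta<\infty$ we have $q^k<L_k(\vartheta)<1$. Passing to subsequences, it follows in this setting that $nQ_n\to\infty$ in probability if and only if $n\theta_n\to0$. Likewise the geometric limit $q^k$ holds if and only if $n\theta_n\to\infty$.

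(iii) For $0<\vartheta<\infty$, $L_{n,k}(\theta_n)\to L_k(\vartheta)$, because $n(V_1,V_{k+1})$ converges in law to $(S_1,S_{k+1})$. The distribution $\overline F(t)=w(-t)$ satisfies both (F) and the von Mises condition. So (4.3) is asymptotically attained for every $k$ and every such $\vartheta$.

## 6 Power of the $Q_n$ Test as Follow-up Is Extended

We now take up the second question, in the following *registry model*. Patients arrive from date $0$ in a Poisson process of rate $\lambda$, and the data are analysed at date $s$. Given the number $n$ of arrivals, this is the iid model with $G$ uniform on $[0,s]$. Assume $p<1$ and that $f$ is positive and twice continuously differentiable on $(0,\tau_F)$. Condition (F) is not assumed. Put
$$\phi=(f^*)^{-1/2}.$$

Write $N(s)$ and $M_u$ for the values of $nQ_n$ and $M_u(n)$ at date $s$. Let $N^\circ(s)$ be the same count with the level stretch measured up to the known closing date, that is, with $M(n)$ replaced by $s$.

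The dependence on follow-up, which is absent from the geometric limit, appears at the next order.

**Theorem 6.1.** *In the registry model fix $0<s<\tau_F$ and $k\ge1$. As $\lambda\to\infty$,*
$$P(N(s)\ge k)=\Big(\frac34\Big)^k\left[1+\frac{c_k}{\sqrt\lambda}\left(\frac{2k+1}{3}\phi'(s)-\frac1{\phi(s)\overline F^*(s)}\right)\right]+O\Big(\frac1\lambda\Big),\tag{6.1}$$
*where $c_k=\sqrt2\,\Gamma(k+\tfrac12)/(3\Gamma(k))$. The same holds for $N^\circ(s)$ with the term $1/(\phi\overline F^*)$ omitted.*

So monotonicity in large samples requires $\phi'$ to be nondecreasing. For $N^\circ$ this condition turns out to be sufficient at every accrual rate.

**Theorem 6.2.** *Assume the registry model.*

**Part (i):** *$P(N^\circ(s)\ge k)$ is nondecreasing in $s>0$, for all $k\ge1$ and $\lambda>0$, if and only if $f^{-1/2}$ is convex on $(0,\tau_F)$.*

**Part (ii):** *If $f^{-1/2}$ is convex on $(0,\tau_F)$ and the odds $F^*/\overline F^*$ are concave on $[t_0,\infty)$, then $P(N(s)\ge k,\,M_u\ge t_0)$ is nondecreasing in $s>0$, for all $k\ge1$ and $\lambda>0$.*

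**Part (iii):** *If $P(N(s)\ge k)$ is nondecreasing in $s>0$ for all $k\ge1$ and $\lambda>0$, then on $(0,\tau_F)$ the function $f^{-1/2}$ is convex and $\phi'-1/(\phi\overline F^*)$ is nondecreasing.*

*In particular, if the odds are concave on $[0,\infty)$, Part (i) holds with $N$ in place of $N^\circ$.*

**Remarks.** (i) Convexity of $f^{-1/2}$ says that $F$ has nonpositive Schwarzian derivative. This class also arises in density estimation (Koenker and Mizera, 2010). It contains all log-concave densities, hence the gamma and Weibull with shape at least 1 and their right truncations. The lognormal belongs to it exactly when $\sigma^2\le2$, and $\overline F(t)=(1+t)^{-a}$ exactly when $a\ge1$. The boundary $a=1$ is also where the overshoot for $\gamma=1$ becomes infinite.

(ii) If $\phi$ is convex and $\tau_F=\infty$, a finite $t_0$ always exists. The derivative of the odds is $\chi^{-2}$, where $\chi=\phi\overline F^*$, and $\chi''=\phi''\overline F^*\ge0$. Since $\chi^{-2}$ is integrable, $\chi$ is eventually increasing.

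(iii) For unit exponential $F$, $N^\circ$ is stochastically nondecreasing for every $p<1$. In Part (ii) we can take $t_0=\max\{0,\log(p/(1-p))\}$, so $N$ is also stochastically nondecreasing if $p\le1/2$. On the other hand, with $u=pe^{-s}$ and $b=1-p$,
$$\phi'-\frac1{\phi\overline F^*}=\frac{b-u}{2\sqrt u\,(b+u)}.$$
The derivative in $u$ has the sign of $u^2-4bu-b^2$. So the expression decreases in $s$ near $0$ when $p/b>2+\sqrt5$, that is, when
$$p>\frac{1+\sqrt5}{4}=0.809\ldots$$
For such $p$ and all large $\lambda$, $P(N(s)\ge1)$ is not nondecreasing in $s$. Here the objection of Klebanov and Yakovlev holds even in distribution, and measuring from the closing date restores monotonicity in distribution.

## 7 Numerical Examples

For unit exponential $F$ and uniform $G$ we have $\theta=pe^{-\tau}/\tau$. The transition in Theorem 5.1 therefore occurs at $\tau_n=\log n-\log\log n+O(1)$. MRS plot the distribution of $nQ_n$ for $p=0.8$ and $\tau=3,6$. At $n=100$ these cases have $n\theta=1.33$ and $0.033$, so neither should be expected to look geometric.

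Xie et al. (2023, Table 4) simulate the $Q_n$ test for Weibull $F$ with shape and scale 1.5 and uniform censoring. The table compares their rejection rates for $p=0.9$ and $n=1800$ with (6.1). We drop the remainder, set $\lambda=n/\tau_G$, and take $k=10$, corresponding to the critical value 9.41 of MRS.

| $\tau_G$ | 2 | 2.5 | 3 | 3.5 |
|---|---|---|---|---|
| Geometric limit | 0.056 | 0.056 | 0.056 | 0.056 |
| Formula (6.1) | 0.070 | 0.083 | 0.104 | 0.140 |
| Simulated by Xie et al. | 0.085 | 0.098 | 0.129 | 0.154 |

The correction reproduces the trend and accounts for much of the excess.

## 8 Discussion

Under the conditions of Sections 4 and 5, $Q_n$ measures the overshoot $\theta$ on the scale $1/n$. This scale matters when data sets are compared, since equal values of $nQ_n$ in samples of different sizes point to different overshoots. It also limits the statistic. Once $n\theta$ is large the distribution is nearly geometric, and $Q_n$ says little more about $\theta$. We do not claim that Corollary 4.1 is the best bound available from the whole sample. It also requires valid values of $\gamma$ and $\xi$ to be specified.

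When the closing date is known, Theorem 6.2 is a reason to use it in place of $M(n)$. The bounds of Section 4 remain valid for that version, since their proofs discard $Y$. For the unmodified statistic our characterisation of monotonicity is complete only when the odds are concave. In particular, we have not settled the exponential case with $1/2<p\le(1+\sqrt5)/4$. Section 6 also assumes that accrual continues up to the date of analysis.

## Supplement: Proofs

### Proof of Lemma 3.1

*Part (i).* We have
$$\rho(x)=2^{\gamma+1}\frac{\int_0^xy^\gamma w'(2y)\,dy}{\int_0^xy^\gamma w'(y)\,dy}.$$
The fraction is a weighted mean over $[0,x]$ of $w'(2y)/w'(y)$, which increases strictly from 1. So $\rho$ increases strictly from $2^{\gamma+1}$. If $\xi>0$, then $\kappa(2x)\to\infty$ as $x\uparrow1/(2\xi)$. If $\xi=0$, then $\kappa(2x)\ge e^x\kappa(x)$. In both cases $\rho\to\infty$.

The substitution $y=x-(1-\xi x)v$ gives $w(y)/w(x)=w(-v)$, and hence
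$$\frac1{\psi(x)}=\int_0^\infty\big(1-v(1/x-\xi)\big)_+^\gamma\,w'(-v)\,dv.$$
This is nondecreasing in $x$.

*Part (ii).* Extend $\Lambda$ by zero to the negative axis, which preserves convexity. We have $\overline F=w(-\Lambda)$ below $\tau_F$. Let $\Lambda_0$ be the right tangent to $\Lambda$ at $t$, and put $\overline F_0=w(-\Lambda_0)$ and $f_0=-\overline F_0'$. With $\sigma=1/h+\xi z$, so that $x=z/\sigma$, this reads
$$\overline F_0(\tau-y)=\overline F(t)\,\frac{w(y/\sigma)}{w(x)},\qquad y<\sigma/\xi.$$
Convexity gives $\overline F\le\overline F_0$ on this range, with equality at $t$. To the left of $t$ it also gives, almost everywhere on this range,
$$f=\overline F^{\,1+\xi}\Lambda'\le\overline F_0^{\,1+\xi}\Lambda_0'=f_0.$$
Set
$$B=\frac{c\,pA(z)\overline F(t)}{x^\gamma w(x)}.$$

On $(t,\infty)$ the densities $f$ and $f_0$ have the same mass, and $f_0$ has the larger tail. The function $(\tau-u)_+^\gamma$ is nonincreasing in $u$. Using (G) and then this comparison,
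$$\mu(z)\ge\frac{pA(z)}{z^\gamma}\int_t^\infty(\tau-u)_+^\gamma f(u)\,du\ge\frac{pA(z)}{z^\gamma}\int_t^\infty(\tau-u)_+^\gamma f_0(u)\,du=B\kappa(x).\tag{S.1}$$
This is the third inequality in (3.2).

Next, $(u-\tau)_+^\gamma$ is nondecreasing, and (G) gives $\tau^{-\gamma}\le A(z)z^{-\gamma}$. So
$$\theta\le\frac{pA(z)}{z^\gamma}\int_t^\infty(u-\tau)_+^\gamma f_0(u)\,du=B.$$
With (S.1) this is the second inequality.

The first inequality is trivial if $2x\ge1/\xi$. Otherwise (G) and $f\le f_0$ give
$$\mu(2z)-\mu(z)\le\frac{pA(z)}{z^\gamma}\int_z^{2z}y^\gamma f_0(\tau-y)\,dy=B\big(\kappa(2x)-\kappa(x)\big)\le(\rho(x)-1)\mu(z).$$
Finally, the second inequality says $x\le\kappa^{-1}(\mu(z)/\theta)$. Inserting this in the first gives (3.3). ∎

### Proofs of Theorem 4.1 and Corollary 4.1

Label each uncensored individual by $\mu(\tau-T_i)$, and each censored individual by an independent uniform variable on $(\mu(\tau),1)$. Since $\mu$ is continuous, the labels are iid uniform on $(0,1)$. Their order statistics satisfy
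$$V_j=\mu(Z_j),\qquad j\le N_u(n).\tag{S.2}$$
On $\{N_u(n)\ge1\}$, Lemma 3.1(ii) applies almost surely at $t=M_u(n)$, because $F$ gives no mass to points of zero hazard.

Let $\theta>0$, the other case being trivial. On $\{nQ_n\ge k\}$, (3.1) and (3.3) give
$$V_{k+1}\le\mu(2Z_1)\le\theta K(V_1/\theta).$$
This proves (4.3).

For (4.4) we first show that, in the standard case,
$$\kappa(2x)-4\kappa(x)\le2\kappa(x)\sqrt{\kappa(2x)}.\tag{S.3}$$
Both sides vanish at 0. The left side has derivative $4xe^x(e^x-1)$. By the arithmetic–geometric mean inequality, the derivative of the right side is
$$2xe^x\sqrt{\kappa(2x)}+\frac{4xe^{2x}\kappa(x)}{\sqrt{\kappa(2x)}}\ge4xe^x\sqrt{2e^x\kappa(x)}.$$
Since $\kappa'(x)=xe^x\ge\sinh x$, we have $2e^x\kappa(x)\ge2e^x(\cosh x-1)=(e^x-1)^2$. This proves (S.3), which says that $\rho(x)\le4+2\sqrt{\kappa(2x)}$.

Define $x$ by $\kappa(2x)=V_{k+1}/\theta$. The event in (4.1) is then $\{V_{k+1}/V_1\le\rho(x)\}$. Let $g(D)=(1-1/D)^k$ and $d_k=\sup_{D\ge4}g'(D)$. By (4.2), independence and Jensen's inequality,
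$$L_{n,k}(\theta)\le E\,g\big(4+2\sqrt{V_{k+1}/\theta}\big)\le\Big(\frac34\Big)^k+2d_k\sqrt{\frac{k+1}{(n+1)\theta}}.$$
It remains to check that $d_k\sqrt{k+1}<1/4$. The supremum is attained at $D=\max\{4,(k+1)/2\}$. For $k\le7$,
$$d_k\sqrt{k+1}=\frac{k\sqrt{k+1}}{16}\Big(\frac34\Big)^{k-1},$$
whose largest value is $0.2422$, at $k=5$. For $k\ge7$,
$$d_k\sqrt{k+1}=\frac{4k}{(k+1)^{3/2}}\Big(1+\frac2{k-1}\Big)^{-(k-1)},$$
and both factors decrease in $k$. This proves (4.4).

For the corollary, $\theta>\widehat\theta$ implies $nQ_n\ge1$ and $L_{n,nQ_n}(\theta)<\alpha$. If no $k$ has $L_{n,k}(\theta)<\alpha$, this cannot happen. Otherwise let $k^*$ be the least such $k$. Then $P(\theta>\widehat\theta)\le P(nQ_n\ge k^*)<\alpha$. ∎

### Proof of Theorem 4.2

Let $x^*=x(M_u(n))$. On $\{nQ_n\ge k\}$, (3.1), (3.2) and (S.2) give $V_{k+1}/V_1\le\rho(x^*)$. Suppose also that $V_{k+1}/V_1>\rho(x)$ and $V_1\le a/n$. Then $x^*>x$, so
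$$p\overline F(M_u(n))\,\overline G(M_u(n))\le\psi(x^*)V_1\le a\psi(x)/n.$$
The first supposition fails with probability $(1-1/\rho(x))^k$, and the second with probability at most $e^{-a}$. ∎

### Proof of Theorem 5.1

Write $\tau=\tau_n$ and $\sigma=m(\tau)$, so that $\sigma/\tau\to\xi$. Locally uniformly in $y<1/\xi$ we have $\tau-y\sigma\to\infty$ and $m(\tau-y\sigma)/\sigma\to1-\xi y$. Integrating the hazard $1/m$ gives, again locally uniformly,
$$\frac{\overline F(\tau-y\sigma)}{\overline F(\tau)}\to w(y),\qquad\frac{f(\tau-y\sigma)}{f(\tau)}\to w'(y).$$
Choose $\xi'>\xi$ with $\gamma\xi'<1$. For large $n$ and all $y>0$,
$$\overline F(\tau+y\sigma)/\overline F(\tau)\le(1+\xi'y)^{-1/\xi'}.$$
Dominated convergence gives $\theta_n\sim c\,p\overline F(\tau)(\sigma/\tau)^\gamma$. Therefore, for each $x_0<1/\xi$,
$$\frac{\mu(x\sigma)}{\theta_n\kappa(x)}\to1\quad\text{uniformly in }0<x\le x_0.\tag{S.4}$$
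Also $\mu(\tau)\to p$, so $P(N_u(n)>k)\to1$.

We next show that $Y/Z_1\to0$ in probability. If $\gamma=0$, then $Y=0$ whenever the sample contains an immune. If $\gamma>0$, put $y_n=\tau(C/n)^{1/\gamma}$ for a constant $C$. Considering immunes only gives $P(Y>y_n)\le e^{-(1-p)C}$, whereas
$$P(Z_1\le y_n)\le n\mu(y_n)\le C\,\overline F(\tau-y_n)\to0.$$
So $n^{1/\gamma}Y/\tau$ is tight and $n^{1/\gamma}Z_1/\tau\to\infty$ in probability. By (3.1) it remains to find the limit law of $Z_{k+1}/Z_1$ and to note that it has no atom at 2.

*Case 1: $0<\vartheta<\infty$.* By (S.2) and (S.4), $(Z_1,Z_{k+1})/\sigma$ converges in law to
$$\big(\kappa^{-1}(S_1/\vartheta),\ \kappa^{-1}(S_{k+1}/\vartheta)\big).$$
This pair has a density. Its second coordinate is at most twice the first exactly when $S_{k+1}\le\vartheta K(S_1/\vartheta)$.

*Case 2: $\vartheta=\infty$.* Now $Z_{k+1}/\sigma\to0$ in probability, and $\kappa(x)$ is asymptotic to a multiple of $x^{\gamma+1}$ at 0. So $Z_{k+1}/Z_1$ converges in law to $(S_{k+1}/S_1)^{1/(\gamma+1)}$. This is continuously distributed and is at most 2 with probability $q^k$.

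*Case 3: $\vartheta=0$.* By (S.4), $P(Z_1\ge x_0\sigma)\to1$ for every $x_0<1/\xi$. If $\xi>0$, this gives $Z_1/\tau\to1$, and hence $Z_{k+1}/Z_1\to1$, in probability.

If $\xi=0$, it suffices to show that $P(Z_{k+1}/Z_1\le3/2)\to1$. The inequality is automatic when $Z_1>2\tau/3$. Fix $0<\varepsilon<1$ and consider $\sigma/\varepsilon\le z\le2\tau/3$. For large $n$, $|m'|\le\varepsilon/2$ on $[\tau/6,\tau]$. On $[\tau-5z/4,\tau]$ we then have $m\le2\varepsilon z$ and
$$-(\log f)'=\frac{1+m'}{m}\ge\frac1{4\varepsilon z}.$$
Shifting the integral for $\mu(z)$ by $z/4$, and using that $A$ is nondecreasing, gives $\mu(5z/4)\ge e^{1/(16\varepsilon)}\mu(z)$. So for $Z_1$ in this range, $Z_{k+1}\le5Z_1/4$ unless $V_{k+1}/V_1\ge e^{1/(16\varepsilon)}$. By (4.2) the probability of that exception does not depend on $n$ and tends to 0 with $\varepsilon$. ∎

### A construction for the registry model

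At date $s$ the uncensored and censored observations form independent Poisson processes on $(0,s)$, with intensities $\lambda(s-t)f^*(t)$ and $\lambda\overline F^*(t)$. Let $S_0$ be unit exponential and independent of $S_1,S_2,\dots$. Define $t_j(s)$, $j\ge1$, and $t_c(s)$ by
$$\lambda\int_{t_j}^s(s-u)f^*(u)\,du=S_j,\qquad\lambda\int_{t_c}^s\overline F^*(u)\,du=S_0,\tag{S.5}$$
whenever solutions in $(0,s)$ exist.

For each fixed $s$ these have the joint law of the uncensored observations, in decreasing order, and the largest censored observation. As $s$ varies they give a coupling of these laws, which is not the actual evolution of a sample.

Put $Z_j=s-t_j$ and, from here on, $Y=s-t_c$. Then $N^\circ(s)\ge k$ corresponds to $Z_{k+1}\le2Z_1$, and $N(s)\ge k$ corresponds to $Z_{k+1}+Y\le2Z_1$, with the points involved required to exist. The change in the meaning of $Y$ is harmless, because under either meaning the last inequality forces the largest observation to be censored.

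### Proof of Theorem 6.1

Let $\beta=-f'(s)/f(s)=2\phi'(s)/\phi(s)$ and
$$\nu(z)=\int_0^zyf^*(s-y)\,dy=\tfrac12f^*(s)z^2\big(1+\tfrac23\beta z+O(z^2)\big).$$
We may restrict to the event $\max(S_0,S_{k+1})\le\sqrt\lambda$, whose complement has probability smaller than any power of $1/\lambda$. On it, writing $Z=Z_{k+1}$,
$$Z=\phi(s)\sqrt{\frac{2S_{k+1}}\lambda}\Big(1+O\big(\sqrt{S_{k+1}/\lambda}\big)\Big),\qquad Y=\frac{S_0}{\lambda\overline F^*(s)}\big(1+O(S_0/\lambda)\big).$$
The ratio $\nu(Z)/\nu(Z_1)=S_{k+1}/S_1$ is independent of $(S_{k+1},S_0)$ and has the law (4.2). Hence
$$P(N(s)\ge k\mid Z,Y)=\left(1-\frac{\nu((Z+Y)/2)}{\nu(Z)}\right)_+^k=\Big(\frac34\Big)^k\left[1+\frac k3\Big(\frac{\beta Z}3-\frac{2Y}Z\Big)\right]+O\Big(Z^2+\frac{Y^2}{Z^2}\Big).$$
For $Y\le Z$ this is a Taylor expansion, using $2Y\le Z^2+Y^2/Z^2$. For $Y>Z$ every term is $O(Y^2/Z^2)$.

Now $E\,S_{k+1}^{\,r}=\Gamma(k+1+r)/k!$ is finite for $r\ge-1$. So the remainder has mean $O(1/\lambda)$, and
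$$E\Big(\frac{\beta Z}3-\frac{2Y}Z\Big)=\sqrt{\frac2\lambda}\,\frac{\Gamma(k+\frac12)}{k!}\left(\frac{2k+1}3\phi'(s)-\frac1{\phi(s)\overline F^*(s)}\right)+O\Big(\frac1\lambda\Big).$$
This gives (6.1). For $N^\circ$ put $Y=0$. ∎

### Proof of Theorem 6.2

*Necessity.* If the probabilities are nondecreasing in $s$ for all $\lambda$, so is the coefficient of $\lambda^{-1/2}$ in Theorem 6.1. For $N^\circ$ this says that $\phi'$ is nondecreasing. For $N$, dividing the expression in parentheses in (6.1) by $k$ and letting $k\to\infty$ gives the same conclusion. Taking $k=1$ gives the other assertion of Part (iii).

*Sufficiency in Part (i).* Use the same $S_0,S_1,\dots$ in (S.5) for all $s$. A point that exists at one date exists at all later dates, and $t_j<s\wedge\tau_F$. By the implicit function theorem the points are continuously differentiable in $s$, with
$$t_j'=\frac{F^*(s)-F^*(t_j)}{(s-t_j)f^*(t_j)}>0,\qquad t_c'=\frac{\overline F^*(s)}{\overline F^*(t_c)}.$$
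Thus $(\log Z_j)'=r(t_j)$ where, for fixed $s$, with $z=s-t$ and $I=F^*(s)-F^*(t)$,
$$r(t)=\frac1z-\frac{I\,\phi(t)^2}{z^2}.$$
Differentiating in $t$, and using $f^*\phi^2=1$,
$$r'(t)=\frac2{z^3}\Big[z-I\,\phi(t)\big(\phi(t)+z\phi'(t)\big)\Big].$$
This is positive if $\phi(t)+z\phi'(t)\le0$. Otherwise the tangent to $\phi$ at $t$ is positive throughout $[t,s]$. The convex function $\phi$ lies above its tangent, and $f^*=0$ beyond $\tau_F$. So
$$I\le\int_0^z\frac{du}{(\phi(t)+u\phi'(t))^2}=\frac z{\phi(t)\big(\phi(t)+z\phi'(t)\big)},$$
and again $r'(t)\ge0$.

Since $t_{k+1}<t_1$, it follows that $Z_{k+1}/Z_1$ is nonincreasing in $s$. In the coupling, the event $\{Z_{k+1}\le2Z_1\}$ therefore persists once it has occurred. This proves Part (i).

*Part (ii).* Let $W=1/\overline F^*$, which is the odds plus one. Then $(\log Y)'=r_c(t_c)$, where
$$r_c(t)=\frac1z\left(1-\frac{\overline F^*(s)}{\overline F^*(t)}\right)=\overline F^*(s)\,\frac{W(s)-W(t)}{s-t}.$$
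Concavity of $W$ makes $r_c$ nonincreasing on $[t_0,s)$. For $t\ge t_0$ in $(0,s\wedge\tau_F)$ it also gives $W(s)-W(t)\le zW'(t)$. This rearranges to
$$\frac I{zf^*(t)}\le\frac{\overline F^*(s)}{\overline F^*(t)},$$
which says that $r_c(t)\le r(t)$. Hence, whenever $t_0\le t_1<t_c$,
$$(\log Y)'=r_c(t_c)\le r_c(t_1)\le r(t_1)=(\log Z_1)'.$$
Together with Part (i), this shows that $R=(Z_{k+1}+Y)/Z_1$ has nonpositive derivative whenever $t_1\ge t_0$ and $Y<Z_1$.

Suppose that $R\le2$ and $t_1\ge t_0$ at some date $s_1$. The second inequality persists because $t_1$ increases. Let $s_2$ be the supremum of the dates $s$ such that $R\le2$ on $[s_1,s]$. If $s_2$ were finite, continuity would give $R(s_2)\le2$. As $Z_{k+1}>Z_1$, this forces $Y<Z_1$ at $s_2$, and hence just after $s_2$. Then $R$ is nonincreasing just after $s_2$, contradicting the definition of $s_2$. So the event $\{R\le2,\ t_1\ge t_0\}$ persists, which proves Part (ii). ∎
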